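# Unbiased Estimation in Linear Models Is Outcome Masking

Claude

*Autonomous unpublished manuscript*

## Abstract

Hansen's modern Gauss–Markov theorem compares least squares with every estimator that is unbiased when the regression errors are independent. Without independence, all unbiased estimators are linear, so the reach of the theorem depends on what this class contains. Nonlinear members are known, but the class itself has not been described.

We determine it. Every such estimator equals least squares plus a finite sum of terms, each of which multiplies a linear contrast of some outcomes by an arbitrary function from which those outcomes are masked. This follows from a representation theorem for arbitrary dependency graphs, which also covers clustered, multiway-clustered and finitely dependent errors. The same method handles independent homoskedastic errors, the class studied by Anderson in 1962.

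We also determine which functions of the coefficients can be estimated without bias. With independent clusters, they are the polynomials whose degree in each direction is at most the number of clusters whose mean moves in that direction. As a consequence, the sampling variance of an unbiased variance-component estimator can itself be estimated without bias exactly when the relevant coefficients remain identified after any three clusters are deleted.

## 1 Introduction

The classical Gauss–Markov theorem restricts attention to linear estimators. Hansen (2022) proposed removing this restriction. Pötscher and Preinerstorfer (2022), Portnoy (2022) and Lei and Wooldridge (2022) then showed that an estimator that is unbiased under arbitrarily dependent errors must be linear anyway. Hansen's results for *independent* errors escape this objection, because nonlinear unbiased estimators exist there.

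Lei and Wooldridge asked the underlying question: which estimators are unbiased for a given class of linear models? They answered it for classes defined by moment restrictions. For the independent-error classes of Hansen and of Anderson (1962), we know only of examples and special designs. The question also has practical weight, since exactly unbiased leave-out estimators are widely used in regressions with many fixed effects.

Our starting point is the information design of Gupta and Kamble (2026) for demand learning. Their learner sees all prices, but two demand outcomes are masked and used for supervision. The shocks in the masked outcomes then have mean zero given everything the learner sees. We show that this mechanism accounts for *all* nonlinear unbiased estimation in the linear model. Our contributions are as follows.

1. For every design and every dependency graph, each unbiased estimator is a masked-outcome estimator (Theorem 1). We assume no continuity, symmetry or equivariance.
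2. We give explicit forms for independent errors, for independent clusters, and for independent homoskedastic errors (Theorem 2).
3. We characterize the estimable functions of the coefficients. They are also exactly the functions whose averages can be estimated consistently over many replicates of the design (Theorem 3). This yields necessary and sufficient conditions for unbiased variance estimation.

That masked-outcome estimators are unbiased is a one-line calculation. The work lies in the converse, where the masks must be recovered from an arbitrary Borel function.

## 2 Related Work

**Representation of unbiased estimators.** Halmos (1946) studied unbiased estimation from i.i.d. samples. Hoeffding (1977) showed that, when some moments are known, symmetric unbiased estimators of zero have a leave-one-out form. Koopmann (1982) proved that unbiasedness over all laws with a scalar covariance matrix forces an estimator to be linear plus quadratic. Lei and Wooldridge (2022), building on Rüschendorf (1987), extended this result and the linearity theorem to discrete and dominated classes. We impose independence restrictions and leave the coefficients unknown. The linearity theorem is the complete-graph case of Theorem 1.

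**Masking and leave-out estimation.** Gupta and Kamble (2026) prove that revealing any information about their masked outcomes can invalidate their squared-loss objective. Theorem 1 is a converse in the same spirit, for arbitrary statistics. Related masks appear in self-supervised denoising (Batson and Royer, 2019). Kline, Saggio and Sølvsten (2020) show that all quadratic forms in the coefficients are estimable exactly when no observation has leverage one. Anatolyev and Sølvsten (2023) construct an unbiased variance estimator when the design keeps full rank after any three observations are removed. We give the exact condition for each individual target.

**Products of linear spaces.** Our three algebraic lemmas have known counterparts, and we claim no novelty for them. Lemma 1 follows from Ardila and Boocher (2016). Determinantal relations of the kind in Lemma 2 appear in Li (2018) and Conca, De Negri and Gorla (2018), and generic bases are used by Conca and Tsakiris (2022). Lemma 3 is one graded piece of a theorem of Conca and Herzog (2003); for single observations see also Ardila and Postnikov (2010) and Holtz and Ron (2011). We include elementary proofs of all three. Our contribution is the reduction of the statistical problem to this algebra, together with the resulting characterizations.

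## 3 Model

**Data and Notation.** We observe $Y\in\mathbb R^n$. The design $X$ is a fixed $n\times k$ matrix of rank $k$, with rows $x_i^\top$. For $A\subseteq[n]$, we write $y_A$ for the coordinates in $A$ and $y_{-A}$ for the others.

**Assumption 1 (Linear mean).** *We have $\mathbb E Y=X\beta$ for some $\beta\in\mathbb R^k$, and $Y$ has a finite, nonsingular covariance matrix.*

**Dependence.** Let $H$ be a graph on $[n]$. Two sets are *separated* if they are disjoint and no edge joins them.

**Assumption 2 (Dependency graph).** *$Y_A$ and $Y_B$ are independent whenever $A$ and $B$ are separated.*

Let $\mathcal F(X,H)$ be the class of all laws satisfying both assumptions. The main cases are:

- *Independent errors* (Hansen's class): $H$ has no edges.
- *Independent clusters*: $H$ is a disjoint union of cliques $g=1,\dots,G$, with outcomes $y_g$ and design blocks $X_g$.
- *Multiway clustering or finite-range dependence*: observations are adjacent when they share a cluster or are close in time or space.
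- *Unrestricted dependence*: $H$ is complete.

Anderson's class $\mathcal F_{\rm hom}(X)$ consists of the independent-error laws with a common unknown variance $\sigma^2>0$.

**Target and Objective.** A Borel function $u$ is *unbiased* for $\psi:\mathbb R^k\to\mathbb R$ over a class if it is integrable with mean $\psi(\beta)$ under every law in the class. We then call $\psi$ *estimable*. We want to find all estimable $\psi$ and all their unbiased estimators.

## 4 Baseline Characterizations and Challenges

Two natural descriptions of the unbiased estimators fail.

**Spans of Moment Conditions.** When a model is defined by finitely many moment equations, its unbiased estimators of zero lie in the span of those moments. Independence is a nonlinear restriction on the law, and the conclusion is lost. With three independent observations of a common mean, $(y_1-y_2)h(y_3)$ has mean zero for every bounded $h$. The answer is therefore infinite-dimensional and contains discontinuous functions.

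**Leave-Out Residuals.** Hansen's nonlinear example multiplies one outcome by a residual computed without it. One might expect all examples to be built from linear residuals and functions of the omitted data. This fails for clusters. Take two independent clusters with $X_1=X_2=I_2$. Then
$$
y_{11}y_{22}-y_{12}y_{21} \tag{1}
$$
has mean zero. Yet every nonzero linear residual uses both clusters, leaving no independent data to multiply it by.

## 5 Representation by Outcome Masking

We build the general form in two steps.

*Step 1: Polynomials with known means.* Call $I\subseteq[n]$ *stable* if it contains no edge of $H$. A *separated polynomial* is a linear combination of the monomials $\prod_{i\in I}y_i$ with $I$ stable, including the constant monomial. The factors in each monomial are independent, so
$$
\mathbb E\,p(Y)=p(X\beta). \tag{2}
$$
A *contrast* is a separated polynomial with $p(X\beta)=0$ for all $\beta$.

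*Step 2: Masking.* Let $p$ be a contrast in the outcomes $y_M$. Let $h$ use the whole design but only outcomes $y_R$, with $R$ separated from $M$. Then $\mathbb E[p(Y_M)\mid Y_R]=0$, so $p(Y_M)h(Y_R)$ has mean zero however $h$ was constructed.

### 5.1 The estimators: Masked-Outcome Estimators

**Definition 1.** A *masked-outcome estimator* is a finite sum
$$
u(y)=p_0(y)+\sum_{l} p_l(y_{M_l})\,h_l(y_{R_l}). \tag{3}
$$
Here $p_0$ is a separated polynomial, each $p_l$ is a contrast, and $M_l$ and $R_l$ are separated. Each $h_l$ is Borel and integrable under every law in the model.

Two families of contrasts will be enough for the principal models.

A *circuit* is a minimal set $C$ of linearly dependent rows of $X$. It supports a nonzero vector $a_C$, unique up to scale, with $a_C^\top X=0$. We call $a_C^\top y$ a *circuit contrast*.

For a nonempty set $S$ of clusters, take affine functions $b_{rg}(y_g)$, $r,g\in S$, such that
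$$
\sum_{g\in S}b_{rg}(X_g\beta)=0\qquad\text{for all } r\in S \text{ and all }\beta. \tag{4}
$$
We call $\Delta(y_S)=\det[b_{rg}(y_g)]$ a *determinantal contrast*. It is a separated polynomial because each column involves its own cluster. It vanishes at $X\beta$ because the columns then sum to zero. The statistic (1) is an example.

### 5.2 Main results: Completeness, Explicit Forms, and Estimability

The first theorem shows that Definition 1 misses nothing. The second makes it explicit, and the third identifies the possible targets. All proofs are in Appendix B.

**Theorem 1 (Completeness of masking).** *Fix any $X$, $H$ and $\psi$. A Borel function $u$ is unbiased for $\psi$ over $\mathcal F(X,H)$ if and only if it has the form (3) at every $y$, with $p_0(X\beta)=\psi(\beta)$ for all $\beta$. If $u$ has finite variance under every law in the model, the $h_l$ can be chosen to have the same property.*

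**Theorem 2 (Explicit forms).** *In each case below, $\widehat\beta$ is unbiased for $\beta$ if and only if it has the stated form. All sums are finite, and the multipliers $h$ are $\mathbb R^k$-valued, Borel, and integrable throughout the model.*

1. ***Independent errors.***
$$
\widehat\beta(y)=\widehat\beta_{\rm OLS}(y)+\sum_{\text{circuits } C}(a_C^\top y)\,h_C(y_{-C}). \tag{5}
$$

2. ***Independent clusters.*** *With determinantal contrasts $\Delta_l$,*
$$
\widehat\beta(y)=\widehat\beta_{\rm OLS}(y)+\sum_l\Delta_l(y_{S_l})\,h_l(y_{-S_l}).
$$

3. ***Independent homoskedastic errors.***
$$
\widehat\beta(y)=\widehat\beta_{\rm OLS}(y)+\sum_l p_l(y_{M_l})\,h_l(y_{-M_l}),
$$
*where each $p_l$ is a polynomial of degree at most two in each variable, and $(\mathcal L^jp_l)(X\beta)=0$ for all $\beta$ and all $j\ge0$. Here $\mathcal L=\sum_i\partial^2/\partial y_i^2$.*

For $p=y^\top By$ with $B$ symmetric, the condition in part 3 reads $X^\top BX=0$ and $\operatorname{tr}B=0$. These are Koopmann's conditions.

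For a polynomial $\psi$ and a direction $v\in\mathbb R^k$, let $\deg_v\psi$ be the degree in $t$ of the polynomial $(\beta,t)\mapsto\psi(\beta+tv)$. With independent clusters, put
$$
w(v)=\#\{g:X_gv\neq0\}.
$$

**Theorem 3 (Estimable functions).** *For any $X$, $H$ and $\psi$, the following are equivalent.*

1. *$\psi$ is estimable over $\mathcal F(X,H)$.*
2. *$\psi(\beta)=p(X\beta)$ for a separated polynomial $p$.*
3. *For every finite $\mathcal F_0\subset\mathcal F(X,H)$, the average $J^{-1}\sum_{j\le J}\psi(\beta_j)$ can be estimated consistently as $J\to\infty$ from independent replicates $Y^{(j)}\sim F_j$, uniformly over $F_1,\dots,F_J\in\mathcal F_0$. Here $\beta_j$ is the coefficient vector of $F_j$.*

*With independent clusters, these are also equivalent to:*

4. *$\psi$ is a polynomial and $\deg_v\psi\le w(v)$ for every $v\in\mathbb R^k$.*

**Remark 1 (Scope).** The results do not depend on admitting discrete errors. All three theorems hold for the absolutely continuous laws in each class, with the representations holding almost everywhere. Condition 3 shows that the estimability restrictions cannot be avoided by settling for consistency: a target that fails them cannot be learned from any number of heterogeneous replicates.

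## 6 Applications

### 6.1 The Gauss–Markov theorem

Equation (5) tells us when Hansen's class is larger than the classical one. A nonlinear unbiased estimator exists exactly when some circuit omits an observation. Hence all unbiased estimators are linear if and only if either $n=k$, or $n=k+1$ and every $k$ rows are linearly independent.

The representation also extends Hansen's variance bound from linear targets to all estimable ones.

**Corollary 1 (Exact variance bound).** *Suppose the clusters are independent and $\psi$ is estimable. Fix a law $F$ in the model, with coefficient $\beta$ and covariance $\Sigma$. Among the unbiased estimators with finite variance throughout the model, the variance at $F$ is minimized by a separated polynomial that depends on $F$ only through $(\beta,\Sigma)$. For $\psi=c^\top\beta$, the minimum is $c^\top(X^\top\Sigma^{-1}X)^{-1}c$. For $\psi=\beta^\top A\beta$ with $A$ symmetric, it is*
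$$
4\beta^\top A(X^\top\Sigma^{-1}X)^{-1}A\beta+2\min_B\operatorname{tr}(B\Sigma B\Sigma),
$$
*where $B$ ranges over symmetric matrices with zero diagonal blocks and $X^\top BX=A$.*

### 6.2 Standard errors

Say that $A\beta$ *survives $r$ deletions* if it remains identified after any $r$ or fewer clusters are removed. Equivalently, $w(v)\le r$ implies $Av=0$.

**Corollary 2 (Variance estimation).** *Let $u$ be any unbiased estimator of $\psi$ with finite variance throughout $\mathcal F(X,H)$. Then $\operatorname{Var}_F(u)$ has an unbiased estimator if and only if $\psi^2$ is estimable. When this fails, $J^{-1}\sum_j\operatorname{Var}_{F_j}(u)$ is not consistently estimable in the sense of Theorem 3. The condition takes the following forms.*

1. *For $\psi=c^\top\beta$ and any graph: $cc^\top=X^\top BX$ for some symmetric $B$ that vanishes on the diagonal and on the edges of $H$.*
2. *For $\psi=c^\top\beta$ and independent clusters: $c^\top\beta$ survives one deletion.*
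3. *For $\psi=\beta^\top A\beta$ with $A\succeq0$ and independent clusters: $A\beta$ survives three deletions.*

A leave-three-out condition is therefore unavoidable for variance components, whichever unbiased point estimator is used. It is needed, however, only in the directions that matter for the target.

Consider a worker–firm regression with two observations per worker, independent errors, and one firm effect normalized to zero. Form a multigraph on the firms with one edge per mover. The full design loses rank when one worker's two observations are deleted, so it never has leave-three-out full rank.

If $v$ changes the firm effects, every mover between firms with different changes contributes at least one to $w(v)$. Adjusting the worker effects makes each such mover contribute exactly one and every other worker zero. The minimum of $w(v)$ over these directions is thus the edge connectivity of the multigraph. For the variance of the firm effects, unbiased variance estimation is therefore possible exactly when the multigraph is 4-edge-connected.

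The same connectivity suffices for the covariance of worker and firm effects. Its square has total degree four. In a nonzero direction that changes only worker effects, the square has degree at most two and $w(v)\ge2$. Condition 4 of Theorem 3 therefore holds for the square.

## 7 Conclusion

In a linear model with a known dependency graph, every unbiased estimator is a separated polynomial plus contrasts multiplied by functions that cannot see them. With independent errors the contrasts can be taken to be linear, which determines the class in Hansen's theorem.

Several limits remain. We do not characterize unbiasedness under identically distributed errors, where permutation symmetry supplies further estimators. For general graphs and for homoskedastic errors, the polynomial factors are specified by a finite linear system, without a combinatorial list of generators. The representations can have exponentially many terms. Finally, the optimum in Corollary 1 is local, so attaining it adaptively is a separate problem.

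## References

- Anatolyev, S. and Sølvsten, M. (2023). Testing many restrictions under heteroskedasticity. *Journal of Econometrics*.
- Anderson, T. W. (1962). Least squares and best unbiased estimates. *Annals of Mathematical Statistics*.
- Ardila, F. and Boocher, A. (2016). The closure of a linear space in a product of lines. *Journal of Algebraic Combinatorics*.
- Ardila, F. and Postnikov, A. (2010). Combinatorics and geometry of power ideals. *Transactions of the AMS*.
- Barankin, E. W. (1949). Locally best unbiased estimates. *Annals of Mathematical Statistics*.
- Batson, J. and Royer, L. (2019). Noise2Self: Blind denoising by self-supervision. *ICML*.
- Conca, A., De Negri, E. and Gorla, E. (2018). Cartwright–Sturmfels ideals associated to graphs and linear spaces. *Journal of Combinatorial Algebra*.
- Conca, A. and Herzog, J. (2003). Castelnuovo–Mumford regularity of products of ideals. *Collectanea Mathematica*.
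- Conca, A. and Tsakiris, M. (2022). Resolution of ideals associated to subspace arrangements. *Algebra & Number Theory*.
- Gupta, V. and Kamble, V. (2026). Causal multi-task demand learning. arXiv:2602.09969.
- Halmos, P. R. (1946). The theory of unbiased estimation. *Annals of Mathematical Statistics*.
- Hansen, B. E. (2022). A modern Gauss–Markov theorem. *Econometrica*.
- Hoeffding, W. (1977). Some incomplete and boundedly complete families of distributions. *Annals of Statistics*.
- Holtz, O. and Ron, A. (2011). Zonotopal algebra. *Advances in Mathematics*.
- Kline, P., Saggio, R. and Sølvsten, M. (2020). Leave-out estimation of variance components. *Econometrica*.
- Koopmann, R. (1982). *Parameterschätzung bei a priori Information*. Vandenhoeck & Ruprecht.
- Lei, L. and Wooldridge, J. (2022). What estimators are unbiased for linear models? arXiv:2212.14185.
- Li, B. (2018). Images of rational maps of projective spaces. *International Mathematics Research Notices*.
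- Portnoy, S. (2022). Linearity of unbiased linear model estimators. *The American Statistician*.
- Pötscher, B. M. and Preinerstorfer, D. (2022). A modern Gauss–Markov theorem? Really? arXiv:2203.01425.
- Rüschendorf, L. (1987). Unbiased estimation in nonparametric classes of distributions. *Statistics & Decisions*.
- Shearer, J. B. (1985). On a problem of Spencer. *Combinatorica*.

## Appendix A. Illustrative example

**Estimation beyond sample splitting.** Take simple regression with independent errors at $n$ distinct regressor values $z_i$. Every nonzero direction moves at least $n-1$ means, with equality for $v=(-z_i,1)$. By Theorem 3, the $m$th power of the slope is estimable exactly when $m\le n-1$. Multiplying two-point estimates from disjoint pairs reaches only $m\le\lfloor n/2\rfloor$. For $z=(-1,0,1)$, an unbiased estimator of the squared slope is $y_2(y_1+y_3)/2-y_1y_3$.

**Failure of variance estimation.** Take three independent observations with common mean $\beta$ and values in $\{-3,3\}$. The design survives two deletions, and $\beta^2$ is estimable. Draw $\beta$ either from $\{-2,0,2\}$ with probabilities $(1,6,1)/8$, or uniformly from $\{-1,1\}$.

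These two distributions share their first three moments, so they give the same law for the data. Their fourth moments are $4$ and $1$. For any unbiased estimator $u$ of $\beta^2$, the average of $\operatorname{Var}(u\mid\beta)=\mathbb E[u^2\mid\beta]-\beta^4$ therefore differs by $3$ between two indistinguishable populations.

## Appendix B. Proofs of Main Results

**Conventions.** We treat $\mathcal F(X,H)$ and $\mathcal F_{\rm hom}(X)$ together. For the former, put $d=1$ and $\theta=\beta$. For the latter, put $d=2$ and $\theta=(\beta,\sigma^2)$, and let $H$ have no edges. Either model consists of all laws with finite nonsingular covariance and dependency graph $H$ such that, for some $\theta$,
$$
\mathbb EY_i^j=m_{ij}(\theta),\qquad i\in[n],\ 0\le j\le d.
$$
Here $m_{i0}=1$, $m_{i1}=x_i^\top\beta$ and $m_{i2}=(x_i^\top\beta)^2+\sigma^2$.

For $R\subseteq[n]$, let $\mathcal I_R$ be the set of $\alpha\in\{0,\dots,d\}^n$ whose support is stable and separated from $R$. For such $\alpha$, we have $\mathbb EY^\alpha=m^\alpha(\theta):=\prod_i m_{i\alpha_i}(\theta)$. Components and isolated vertices of a set refer to the subgraph it induces.

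A *test measure* is a finitely supported signed measure on $\mathbb R$. In the absolutely continuous version, it is instead a signed measure with a bounded, compactly supported density. Fix test measures $\lambda_0,\dots,\lambda_d$ with $\int y^l\,d\lambda_j=\mathbf 1\{l=j\}$ for $0\le l\le d$. We use the following fact.

> **(D)** Given $i$, $\theta$ and a nonnegative test measure $\omega$, there is a test probability measure $Q_i$ with positive variance and moments $m_{ij}(\theta)$, $j\le d$, such that $Q_i\ge\delta\omega$ for some $\delta>0$.

Indeed, take $Q_i=\delta\omega+(1-\delta\omega(\mathbb R))Q'$, where $Q'$ is a two-point or uniform law chosen to match the moments. When $d=2$, the variance required of $Q'$ is positive for small $\delta$.

The product $\bigotimes_iQ_i$ belongs to the model. Hence an unbiased estimator is integrable against every product of test measures.

### Proof of Theorem 1

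Sufficiency follows from (2) and the independence of $Y_{M_l}$ and $Y_{R_l}$. For necessity, let $u$ be unbiased for $\psi$.

**Step 1: decomposition.** Define operators acting on coordinate $i$ by
$$
P_i^ju=y_i^j\int u\,d\lambda_j(y_i),\qquad D_i=\mathrm{Id}-P_i^0,\qquad D_i'=\mathrm{Id}-\sum_{j=0}^dP_i^j.
$$
Operators on different coordinates commute, so
$$
u=\sum_{U\subseteq[n]}\ \prod_{i\in U}D_i\prod_{i\notin U}P_i^0\,u.
$$
At each isolated vertex $i$ of $U$, expand $D_i=D_i'+\sum_{j\ge1}P_i^j$. In each resulting term, let $\alpha$ record the exponents $j\ge1$ that were chosen, and put $R=U\setminus\operatorname{supp}\alpha$. The terms correspond bijectively to the pairs $(R,\alpha)$ with $\alpha\in\mathcal I_R$. Thus
$$
u(y)=\sum_{R\subseteq[n]}\ \sum_{\alpha\in\mathcal I_R}y^\alpha h_{R,\alpha}(y_R),\qquad
h_{R,\alpha}=D_R\int u\prod_{i\notin R}d\lambda_{\alpha_i}(y_i). \tag{6}
$$
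Here $D_R$ applies $D_i'$ at the isolated vertices of $R$ and $D_i$ at its other vertices.

**Step 2: a family of laws in the model.** Fix $\theta$ and test measures $\rho_1,\dots,\rho_n$. Choose $Q_i$ by (D) with $\omega=|\rho_i|+\sum_j|\lambda_j|$. Let $\mathcal T_i$ be the span of $\rho_i$, $Q_i$ and the $\lambda_j$, and let $\mathcal T_i^0$ be its subspace of measures with total mass zero.

We use the following free parameters, which range over a finite-dimensional vector space:

- for each $i$, a measure $\eta_i\in\mathcal T_i$ whose moments of orders $0,\dots,d$ vanish;
- for each connected set $K$ with $|K|\ge2$, a measure $\nu_K\in\bigotimes_{i\in K}\mathcal T_i^0$.

Put $\nu_{\{i\}}=\sum_{j\ge1}m_{ij}(\theta)\lambda_j+\eta_i$, and define the signed measure
$$
F_\nu=\sum_{U\subseteq[n]}\Big(\bigotimes_{K\text{ component of }U}\nu_K\Big)\otimes\Big(\bigotimes_{i\notin U}\lambda_0\Big). \tag{7}
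$$
This is a relative of the measure used by Shearer (1985) for the local lemma.

Integrating out coordinate $i$ kills every term with $i\in U$. The marginal of $F_\nu$ on a set $A$ is therefore given by the same formula with $U\subseteq A$. It follows that $F_\nu$ has mass one and has the moments $m_{ij}(\theta)$. If $A$ and $B$ are separated, each component of a set $U\subseteq A\cup B$ lies in $A$ or in $B$. So the marginal on $A\cup B$ is the product of the marginals on $A$ and $B$.

The choice $\nu_K=\bigotimes_{i\in K}(Q_i-\lambda_0)$ for all connected $K$, including singletons, is allowed and gives $F_\nu=\bigotimes_iQ_i$. Every element of $\mathcal T_i$ has a bounded density with respect to $Q_i$. Hence $F_\nu\ge\frac12\bigotimes_iQ_i$ for all nearby parameters, and these $F_\nu$ are probability laws in the model.

The integral $\int u\,dF_\nu$ is a polynomial in the free parameters, and it equals $\psi(\beta)$ on an open set. Therefore
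$$
\int u\,dF_\nu=\psi(\beta)\qquad\text{for all values of the free parameters.} \tag{8}
$$

**Step 3: extracting the masks.** Setting all free parameters to zero in (8) gives
$$
\sum_{\alpha\in\mathcal I_\emptyset}m^\alpha(\theta)h_{\emptyset,\alpha}=\psi(\beta).
$$
The $R=\emptyset$ term of (6) is thus the required polynomial $p_0$.

Now fix $R\neq\emptyset$, and introduce a scalar $t_K$ for each component $K$ of $R$. Set
$$
\eta_i=t_{\{i\}}\Big(\rho_i-\sum_{j=0}^d\lambda_j\int y^jd\rho_i\Big)\quad\text{if }K=\{i\},\qquad
\nu_K=t_K\bigotimes_{i\in K}\big(\rho_i-\rho_i(\mathbb R)\lambda_0\big)\quad\text{if }|K|\ge2.
$$
Set all other free parameters to zero.

A set $U$ in (7) contributes to the coefficient of $\prod_Kt_K$ only if every component of $R$ is a component of $U$ and all other components of $U$ are singletons. In that case $U\setminus R$ is stable and separated from $R$. Also, integrating against the two centered versions of $\rho_i$ above is the same as applying $D_i'$ or $D_i$, respectively, and then integrating against $\rho_i$. The coefficient of $\prod_Kt_K$ in (8) therefore gives
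$$
\int\sum_{\alpha\in\mathcal I_R}m^\alpha(\theta)\,h_{R,\alpha}(y_R)\prod_{i\in R}d\rho_i(y_i)=0.
$$
The $\rho_i$ were arbitrary. Taking point masses, we obtain
$$
\sum_{\alpha\in\mathcal I_R}m^\alpha(\theta)\,h_{R,\alpha}(y_R)=0\qquad\text{for every } y_R. \tag{9}
$$
In the absolutely continuous version, uniform measures on intervals give (9) almost everywhere.

Let $\mathcal N_R$ be the space of polynomials $\sum_{\alpha\in\mathcal I_R}c_\alpha y^\alpha$ such that $\sum_\alpha c_\alpha m^\alpha(\theta)=0$ for all $\theta$. It is finite-dimensional and is cut out by finitely many values of $\theta$. By (9), the $R$ term of (6) lies in $\mathcal N_R$ for every fixed $y_R$, or for almost every $y_R$ in the continuous version.

Expanding in a basis of $\mathcal N_R$ writes this term as $\sum_lp_l\,h_l(y_R)$, where each $h_l$ is a linear combination of the $h_{R,\alpha}$. For $d=1$, the $p_l$ are contrasts in variables separated from $R$. This gives (3).

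**Step 4: integrability.** Expanding $D_R$ writes $h_{R,\alpha}$ as a linear combination of functions
$$
\Big(\prod_{i\in R''}y_i^{j_i}\Big)\int u\prod_{i\notin R'}d\lambda_{j_i}(y_i),
$$
where $R'$ and $R''$ are disjoint subsets of $R$, and $R''$ consists of isolated vertices of $R$. Under any law $F$ in the model, the two factors are independent. The first is integrable, and it is square integrable if $d=1$.

For the second, use (D) at the parameter of $F$ with $\omega=\sum_j|\lambda_j|$. The product of the marginal $F_{R'}$ with $\bigotimes_{i\notin R'}Q_i$ belongs to the model. For $q\in\{1,2\}$, Jensen's inequality bounds the $q$th absolute moment of the second factor by a constant times that of $u$ under this product law. Both integrability claims follow. ∎

### Proof of Theorem 2

We first find generators for the contrasts.

**Lemma 1.** *With independent errors, every contrast in $y_T$ is a linear combination of products $(a_C^\top y)\,q(y_{T\setminus C})$, where $C\subseteq T$ is a circuit and $q$ is a separated polynomial.*

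*Proof.* Choose $c\in\mathbb R^n$ with $a_C^\top c\neq0$ for every circuit $C$. The polynomials $q_I=\prod_{i\in T\setminus I}(y_i-c_i)$, for $I\subseteq T$, form a basis of the separated polynomials in $y_T$. If $I$ contains a circuit $C$, then
$$
(a_C^\top y)\,q_I=(a_C^\top c)\,q_I+\sum_{i\in C}a_{C,i}\,q_{I\setminus\{i\}}.
$$
The left side is one of the stated products. By induction on $|I|$, any contrast is therefore a combination of such products plus a contrast $\sum_I\gamma_Iq_I$ in which every $I$ indexes linearly independent rows.

Suppose some $\gamma_I\neq0$, and take $I$ maximal with this property. Consider the nonempty affine space $\{\beta:x_i^\top\beta=c_i\text{ for all }i\in I\}$. No function $x_j^\top\beta-c_j$ with $j\notin I$ vanishes identically on it. Otherwise $I\cup\{j\}$ would contain a circuit $C$ with $a_C^\top c=a_C^\top X\beta=0$.

Choose $\beta$ in this space at which none of these functions vanishes. Then $q_{I'}(X\beta)\neq0$ exactly when $I'\supseteq I$. Evaluating the contrast at $X\beta$ gives $\gamma_I=0$, a contradiction. ∎

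For clusters, associate with each affine function $e(y_g)=b+a^\top y_g$ the linear form $\bar e(t,\beta)=bt+a^\top X_g\beta$ on $\mathbb R^{k+1}$. Let $V_g$ be the space of these forms, and let $n_g$ be the size of cluster $g$.

**Lemma 2.** *For any set $T$ of independent clusters, every contrast in $y_T$ is a linear combination of products $\Delta(y_S)\,q(y_{T\setminus S})$, where $S\subseteq T$, $\Delta$ is a determinantal contrast, and $q$ is a separated polynomial.*

*Proof.* For each $g\in T$, choose a basis $e_{g0},\dots,e_{gn_g}$ of the affine functions of $y_g$, and put $f_{gj}=\bar e_{gj}$. We may arrange the following property.

> **(G)** If $f_{gj}$ lies in the span of some forms $f_{g'j'}$ with $(g',j')\neq(g,j)$, then all of $V_g$ lies in that span.

Independent standard Gaussian coefficients achieve this almost surely. Given the other forms, $f_{gj}$ is a nondegenerate Gaussian vector in $V_g$, so it avoids any fixed proper subspace. There are only finitely many spans to check.

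The products $q_\tau=\prod_{g\in T}e_{g\tau_g}$, with $0\le\tau_g\le n_g$, form a basis of the separated polynomials in $y_T$. Put
$$
W_\tau=\operatorname{span}\{f_{gj}:g\in T,\ j<\tau_g\}.
$$
Call $\tau$ *free* if $f_{g\tau_g}\notin W_\tau$ for every $g\in T$.

Suppose $\tau$ is not free. By (G), the set $S=\{g\in T:V_g\subseteq W_\tau\}$ is nonempty. For each $r\in S$, write
$$
f_{r\tau_r}=\sum_{g\in T}\sum_{j<\tau_g}c^r_{gj}f_{gj}.
$$
If $c^r_{gj}\neq0$, this equation expresses $f_{gj}$ through other forms that all lie in $W_\tau$. Then (G) gives $g\in S$. Consequently the functions
$$
b_{rg}=\mathbf 1\{r=g\}\,e_{g\tau_g}-\sum_{j<\tau_g}c^r_{gj}e_{gj},\qquad r,g\in S,
$$
satisfy (4).

Expanding the determinant shows that $\det[b_{rg}]\prod_{g\in T\setminus S}e_{g\tau_g}$ equals $q_\tau$ plus a combination of the $q_{\tau'}$ with $\tau'\le\tau$ coordinatewise and $\tau'\neq\tau$. By induction on $\sum_g\tau_g$, any contrast is a combination of the stated products plus a contrast $\sum_{\tau\text{ free}}\gamma_\tau q_\tau$.

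The homogeneous polynomial $\sum_\tau\gamma_\tau\prod_gf_{g\tau_g}$ vanishes on $\{t=1\}$, and hence on all of $\mathbb R^{k+1}$. Suppose some $\gamma_\tau\neq0$, and take $\tau$ coordinatewise maximal with this property. Because $\tau$ is free, there is a point at which all forms in $W_\tau$ vanish and no $f_{g\tau_g}$ does. At that point, the product indexed by $\tau'$ vanishes unless $\tau'\ge\tau$. Evaluation gives $\gamma_\tau=0$, a contradiction. ∎

We now prove the theorem. Apply Theorem 1 with $\psi=0$ to each coordinate of $\widehat\beta-\widehat\beta_{\rm OLS}$, so that $p_0$ is also a contrast. Expand every contrast by Lemma 1 or Lemma 2, and absorb each factor $q$ into its multiplier $h$. The product $qh$ is integrable because its factors are independent. This proves necessity in parts 1 and 2.

For part 3, use Steps 1–4 above with $d=2$. If $p$ has degree at most two in each variable, then
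$$
\mathbb E\,p(Y)=\Big[\prod_i\Big(1+\frac{\sigma^2}{2}\frac{\partial^2}{\partial y_i^2}\Big)p\Big](X\beta)=\sum_{j\ge0}\frac{\sigma^{2j}}{2^jj!}(\mathcal L^jp)(X\beta).
$$
This vanishes for all $\beta$ and all $\sigma^2>0$ exactly under the stated condition, which therefore describes $\mathcal N_R$.

In all three parts, sufficiency follows because each added term is a product of independent integrable factors, the first of which has mean zero. ∎

### Proof of Theorem 3

**Step 1: conditions 1–3.** Conditions 1 and 2 are equivalent by Theorem 1. A separated polynomial has finite variance, so averaging it over replicates and applying Chebyshev's inequality shows that 2 implies 3.

Suppose 2 fails. Let $\mathcal P$ be the finite-dimensional space of functions $\beta\mapsto p(X\beta)$ with $p$ separated. Point evaluations span the dual of $\mathcal P+\mathbb R\psi$. Hence some finite combination of them vanishes on $\mathcal P$ but not on $\psi$. Since $1\in\mathcal P$, its positive and negative parts can be normalized to probability distributions $\pi_0$ and $\pi_1$. These agree on $\mathcal P$ and give different means to $\psi$.

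For $\beta$ in their supports, define
$$
F_\beta(\{y\})=2^{-n}\sum_{I\text{ stable}}\ \prod_{i\in I}\frac{y_i\,x_i^\top\beta}{M^2},\qquad y\in\{-M,M\}^n.
$$
This is (7) with $\lambda_0$ uniform on $\{-M,M\}$, $d\lambda_1=(y/M^2)\,d\lambda_0$, and all free parameters zero. For large $M$ all these masses are positive, so $F_\beta\in\mathcal F(X,H)$.

Each mass belongs to $\mathcal P$ as a function of $\beta$. Therefore
$$
\int F_\beta\,d\pi_0(\beta)=\int F_\beta\,d\pi_1(\beta). \tag{10}
$$
For the absolutely continuous version, add independent uniform noise on $[-1,1]$ to each coordinate. This preserves (10).

Draw $\beta_1,\dots,\beta_J$ independently from $\pi_0$ or from $\pi_1$. The data have the same law in both cases, while $J^{-1}\sum_j\psi(\beta_j)$ converges to different limits. Thus condition 3 fails.

**Step 2: a lemma on products of linear forms.** Write $\operatorname{ord}_z$ for the order of vanishing at $z$. Write $V_1\cdots V_G$ for the span of the products $f_1\cdots f_G$ with $f_g\in V_g$.

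**Lemma 3.** *Let $V_1,\dots,V_G$ be spaces of linear forms on a finite-dimensional real vector space $Z$. Let $\Psi$ be a homogeneous polynomial of degree $G$ such that*
$$
\operatorname{ord}_z\Psi\ge\#\{g:\text{all forms in }V_g\text{ vanish at }z\}\qquad\text{for all }z\in Z. \tag{11}
$$
*Then $\Psi\in V_1\cdots V_G$.*

*Proof.* We use induction on $G+\dim Z$. The case $G=0$ is trivial, and if $V_1=0$ then (11) forces $\Psi=0$.

Otherwise, write $V_S=\sum_{g\in S}V_g$ for $S\subseteq\{2,\dots,G\}$. Choose $f\in V_1$ outside every $V_S$ that does not contain $V_1$. In particular, $f\neq0$.

Condition (11) persists on the hyperplane $f=0$. By induction, $\Psi=\Psi_0+f\Psi_1$ with $\Psi_0\in V_1\cdots V_G$ and $\Psi_1$ homogeneous of degree $G-1$. Since $\Psi_0$ satisfies (11), so does $f\Psi_1$.

Fix $z$, and let $S$ be the set of $g\ge2$ for which $V_g$ vanishes at $z$. There are two cases.

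- If $V_1\subseteq V_S$, then $\operatorname{ord}_z(f\Psi_1)\ge|S|+1$, so $\operatorname{ord}_z\Psi_1\ge|S|$.
- Otherwise $f\notin V_S$, so $f$ is nonzero on a dense subset of the common zero set of $V_S$. On that subset, $\Psi_1$ vanishes to order at least $|S|$. By continuity of its derivatives, it does so at $z$.

Thus $\Psi_1$ satisfies (11) for $V_2,\dots,V_G$. Induction gives $\Psi_1\in V_2\cdots V_G$, which completes the proof. ∎

**Step 3: condition 4.** With independent clusters, $\mathcal P$ is spanned by products of one affine function of each $X_g\beta$. At most $w(v)$ of the factors vary along $v$, so 2 implies 4.

Conversely, assume 4. A generic $v$ shows that $\psi$ has total degree at most $G$. Hence $\Psi(t,\beta)=t^G\psi(\beta/t)$ is a homogeneous polynomial of degree $G$. Take the spaces $V_g$ defined before Lemma 2. Each contains the form $t$, so (11) is vacuous when $t\neq0$.

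At $z=(0,v)$, the right side of (11) is $G-w(v)$. For every $\beta$, the polynomial
$$
s\mapsto\Psi\big(z+s(1,\beta)\big)=s^G\psi(\beta+v/s)
$$
is divisible by $s^{G-w(v)}$, by condition 4. The homogeneous Taylor terms of $\Psi$ at $z$ of degree below $G-w(v)$ thus vanish at every $(1,\beta)$, and hence identically. So (11) holds. Applying Lemma 3 and setting $t=1$ gives condition 2. ∎

### Proofs of the corollaries

*Proof of Corollary 1.* We use the projection argument of Barankin (1949). Put $\epsilon=Y-X\beta$ and
$$
L_v=\prod_g\big(1+v^\top X_g^\top\Sigma_g^{-1}\epsilon_g\big).
$$
By independence across clusters, $\mathbb E_F[pL_v]=p(X(\beta+v))$ for every separated polynomial $p$.

Take a separated polynomial that is unbiased for $\psi$, and let $p^*$ be its $L^2(F)$ projection onto the span of the $L_v$. Then $p^*$ is separated and $p^*(X(\beta+v))=\psi(\beta+v)$ for all $v$. So $p^*$ is unbiased throughout the model. Inner products of separated polynomials depend only on $(\beta,\Sigma)$, and therefore so does $p^*$.

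For any competitor $u$, Theorem 1 writes $u-p^*$ as a sum of terms $ph$, where $p$ is a contrast and $h$ is a square-integrable function of other clusters. Since $L_v$ factors over clusters, $\mathbb E_F[phL_v]$ has the factor $p(X(\beta+v))=0$. Hence $u-p^*$ is orthogonal to $p^*$, and
$$
\operatorname{Var}_F(u)=\operatorname{Var}_F(p^*)+\mathbb E_F(u-p^*)^2.
$$

To obtain the formulas, expand a separated polynomial in $\epsilon$. Its homogeneous parts are orthogonal, and unbiasedness constrains each degree separately. A linear part $a^\top\epsilon$ subject to $X^\top a=c$ has minimum variance $c^\top(X^\top\Sigma^{-1}X)^{-1}c$. For the quadratic target, $c=2A\beta$. The quadratic part is then $\epsilon^\top B\epsilon$ with $B$ as stated, and its variance is $2\operatorname{tr}(B\Sigma B\Sigma)$. All higher parts can be taken to be zero. ∎

*Proof of Corollary 2.* A statistic $\widehat V$ is unbiased for $\operatorname{Var}_F(u)$ exactly when $u^2-\widehat V$ is unbiased for $\psi^2$.

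If $\psi^2$ is not estimable, apply the construction leading to (10) to $\psi^2$. The two distributions give the same mean to $\mathbb E_{F_\beta}u^2$ and different means to $\psi(\beta)^2$. They therefore give different means to $\operatorname{Var}_{F_\beta}(u)$, which rules out consistency as before.

Part 1 is the degree-two part of condition 2 of Theorem 3. Parts 2 and 3 follow from condition 4. Indeed, $\deg_v(c^\top\beta)^2$ is two if $c^\top v\neq0$ and zero otherwise. For $A\succeq0$, $\deg_v(\beta^\top A\beta)^2$ is four if $Av\neq0$ and zero otherwise. ∎

## Appendix C. Unbiased estimators as weighted averages of exact fits

Gupta and Kamble (2026) express their loss through the line fitted to two masked observations. For designs in general position, such exact fits generate all unbiased estimators. For a set $B$ of $k$ observations, write $\widetilde\beta_B=X_B^{-1}y_B$.

**Proposition 1.** *Suppose the errors are independent and every $k$ rows of $X$ are linearly independent. Then $\widehat\beta$ is unbiased if and only if*
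$$
\widehat\beta(y)=\sum_{|B|=k}W_B(y_{-B})\,\widetilde\beta_B,\qquad \sum_{|B|=k}W_B(y_{-B})\equiv I_k,
$$
*for Borel $k\times k$ weight matrices $W_B$ that are integrable throughout the model.*

*Proof.* Each $W_B$ is independent of $\widetilde\beta_B$, so such an estimator has mean $\sum_B\mathbb E[W_B]\beta=\beta$.

Conversely, fix a set $B_0$ of $k$ observations. Applying (5) to $\widehat\beta$ and to $\widetilde\beta_{B_0}$ gives
$$
\widehat\beta=\widetilde\beta_{B_0}+\sum_C(a_C^\top y)\,h_C(y_{-C}).
$$
The circuits are the sets of size $k+1$. For distinct $i,j\in C$, we may scale $a_C$ so that
$$
a_C^\top y=y_j-x_j^\top\widetilde\beta_{C\setminus\{j\}}=x_j^\top\big(\widetilde\beta_{C\setminus\{i\}}-\widetilde\beta_{C\setminus\{j\}}\big).
$$
Start with $W_{B_0}=I_k$ and all other weights zero. For each $C$, add $h_Cx_j^\top$ to $W_{C\setminus\{i\}}$ and subtract it from $W_{C\setminus\{j\}}$. The sum of the weights is unchanged, and each $W_B$ depends only on $y_{-B}$. ∎

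In simple regression with distinct regressor values, every unbiased estimator is thus a matrix-weighted average of two-point lines, with each weight computed while its own two outcomes are masked.
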